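\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\de{{\rm d}}
\def\ve{{\varepsilon}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\pen{{\rm pen}}

\title{On the number of terms that can be selected from one trajectory of a dynamical system with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study penalized minimum distance estimation from one path of a dynamical system with small noise $\ve$, when the drift is a polynomial with a growing number $q$ of coefficients. The dimension and the time interval are fixed, a weighted norm of the coefficients is bounded and the limiting path stays in a fixed cube. The coefficients of degree at most two have a bounded density given the others, which are arbitrary. We prove that the logarithm of the smallest eigenvalue of the information matrix has exact order $-q$ in probability. As a consequence, the Bridge and adaptive Lasso estimators have the oracle properties if $q=o(\log(1/\ve))$ and the nonzero coefficients are at least $\ve^{o(1)}$ in size. This order is optimal: for drifts with randomly chosen terms of high degree and Gaussian coefficients, no selection rule beats guessing once the number of active terms is much larger than $\log(1/\ve)$.
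\end{abstract}

\medskip
{\bf Keywords:} small noise, model selection, lasso estimation, information matrix, polynomial vector fields, zero estimates, oracle properties.

\section{Introduction}

A differential equation must often be inferred from a single transient. The usual strategy is to write a long library of candidate terms, typically all the monomials up to some degree, and to let a penalized estimator keep those that are needed \citep{Brunton16}. The first question is then how long the library may be.

To fix ideas, think of a linear regression with a well conditioned design. The Lasso, Bridge and adaptive Lasso estimators \citep{Tib96,Knight00,Zou06} estimate and select in one step, and the number of covariates may grow like a power of the sample size \citep{Huang08}. \citet{DegIac} carried these estimators over to dynamical systems with small noise, by penalizing the minimum distance contrast of \citet{Kuto94}. They keep the number $q$ of parameters fixed and assume that the information matrix $\mathcal I$ is nonsingular. In a dynamical system, however, the design is not chosen. All the covariates are functions of one analytic curve, which is itself produced by the unknown drift. When $q$ grows, everything depends on how fast $\mathcal I$ degenerates.

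In this work we determine this speed. We consider polynomial drifts in a fixed dimension $n\geq2$, on a fixed time interval, with a bounded weighted norm and a limiting path confined to a cube. The coefficients of degree at most two are generic, in the sense that they have a bounded density given the others. If $\sigma^2$ is the smallest eigenvalue of $\mathcal I$, we prove in Theorem \ref{th:main} that
\begin{equation}\label{eq:intro}
\sigma\leq Ce^{-cq},\qquad \PP(\sigma\leq e^{-\tau q})\leq Ce^{-c\tau}\quad(\tau>0),
\end{equation}
with constants that do not depend on $q$. The oracle properties follow for $q=o(\log(1/\ve))$, provided that the nonzero coefficients are at least $\ve^{o(1)}$. Conversely, if half of the terms of high degree are switched on at random with Gaussian coefficients, selection is impossible when $q/\log(1/\ve)\to\infty$. Roughly speaking, each further digit of accuracy pays for a bounded number of further terms.

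The nonlinearity matters in \eqref{eq:intro}. For every affine drift $\log(1/\sigma)$ is at least of order $q\log q$. We show that $q\log q$ is also an upper bound under weaker forms of genericity, suited to sparse drifts: random linear decay rates, or a random initial condition for a field with rational coefficients and no rational first integral.

The qualitative theory of identification is well developed. \citet{Sontag02} counts the exact measurements that an analytic model requires. \citet{Boulle26a,Boulle26b} prove a zero-one law for identification from one noiseless trajectory. They point out that it does not control the smallest singular value, and they suggest small-ball estimates for minors. Quantitative results are known for many random initial conditions \citep{Schaeffer18} and for long stationary records \citep{Bento11}. For one arc, the first inequality in \eqref{eq:intro} is classical approximation theory. The second one is a transcendence measure: it says that no polynomial is too small on the arc. Sharp measures, of order $q\log q$, are known for exponential curves \citep{Coman03,Coman10,Kadyrov16}. For general polynomial fields, the related number of intersections with a hypersurface of degree $D$ was bounded by \citet{Novikov99}, and by a power of $D$ by \citet{Binyamini19}, for algebraic coefficients and under a condition on the orbits. We obtain the optimal order $D^n$ in probability, and we know of no earlier bound of this order for generic nonlinear fields.

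The proof uses a Wronskian, known as the extactic polynomial \citep{Pereira01}. Determinants of this kind are used to count zeros in \citet{Comte18}. A direct use of the determinant would give $q^2$ in place of $q$. We gain a factor $q$ by multiplying a small polynomial by all the monomials, a device related to the submultiplicativity in \citet{Zaharjuta75}. We avoid a further factor $\log q$ by evaluating the determinant at one special quadratic field, which has a solution with integer Taylor coefficients. The combination of integrality with a zero estimate comes from transcendence theory \citep{Nesterenko96}, and perturbing along a fixed finite dimensional space is the idea of prevalence \citep{Hunt92}.

Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:info} contains the bounds on the information matrix. In Section \ref{sec:asym} we derive the rate of estimation and the oracle properties, and in Section \ref{sec:limit} we prove that the number of terms cannot be of larger order.

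\section{The Lasso-type problem with a growing library}\label{sec:model}

Fix $n\geq 2$, $T>0$ and $R\geq1$, and let $W$ be an $n$-dimensional Wiener process. For $\ve\in(0,1)$ and $D\geq2$ we observe on $[0,T]$ the solution of
\begin{equation}\label{eq:model}
\de X_t=V(\theta,X_t)\de t+\ve\de W_t,\quad X_0=x_0,\qquad V(\theta,x)=\chi(x)\sum_{|\alpha|\leq D}\theta_\alpha x^\alpha,
\end{equation}
where $\theta_\alpha\in\mathbb R^n$. The smooth function $\chi:\mathbb R^n\to[0,1]$ equals $1$ on $[-1/3,1/3]^n$ and vanishes outside $[-1/2,1/2]^n$. Its only role is to prevent explosions. We put
$$N=\binom{n+D}{n},\qquad q=nN,\qquad L=\log(1/\ve).$$
The entries of $u\in\mathbb R^q$ are also denoted by $u_j$, and $d_j$ is the degree of the corresponding monomial. We write $|u|$ for the Euclidean norm, $|u|_0$ for the number of nonzero entries, and
$$|u|_*=\sum_j|u_j|(3/4)^{d_j},\quad \Theta=\{u:|u|_*\leq2R\},\quad \Theta_k=\{u\in\Theta:|u|_0\leq k\}.$$
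Further, $\mathcal P_D$ is the space of polynomials of degree at most $D$ in $n$ variables, $|P|$ is the Euclidean norm of the coefficients of $P$, and $\|\cdot\|$ is the norm of $L_2[0,T]$.

Let $x(u)$ be the solution of \eqref{eq:model} for $\ve=0$ and parameter $u$. The true value is $\theta^*$, and $x^*=x(\theta^*)$. The pair $(\theta^*,x_0)$ is independent of $W$, and $x_0$ is not random unless we say so.

\begin{assumption}\label{as1}
Almost surely, $|\theta^*|_*\leq R$ and $x_t^*\in[-1/4,1/4]^n$ for $0\leq t\leq T$.
\end{assumption}

\begin{assumption}\label{as2}
Given the entries of $\theta^*$ with $d_j\geq3$, the vector of its entries with $d_j\leq2$ has a density bounded by a fixed constant.
\end{assumption}

Any polynomial system whose solution exists on $[0,T]$ satisfies Assumption \ref{as1}, for some $R$, after a change of scale. Assumption \ref{as2} holds, for instance, if a small uniformly distributed quadratic field is added to an arbitrary drift. The positive constants $c,C$ may change from line to line. They depend on $n,T,R,\chi$ and on the bound for the density, but never on $D$ or $\ve$.

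Let $\dot x_t$ be the $n\times q$ matrix of derivatives of $x_t(u)$ at $u=\theta^*$, and let $x^{(1)}$ solve $\de x^{(1)}_t=V_x(\theta^*,x_t^*)x_t^{(1)}\de t+\de W_t$, $x_0^{(1)}=0$. The information matrix of the minimum distance method and its restricted singular values are
$$\mathcal I=\int_0^T\dot x_t^{\top}\dot x_t\,\de t,\qquad \sigma_k=\min\{\|\dot xh\|:\ |h|=1,\ |h|_0\leq k\}.$$
Thus $\sigma=\sigma_q$ is the square root of the smallest eigenvalue of $\mathcal I$.

The field $V(u,\cdot)$ and its first two derivatives are bounded by $C|u|_*$, and $|u|_*\leq C|u|$. Put $\eta=\sup_{t\leq T}|W_t|$. Under Assumption \ref{as1}, Taylor's formula and Gronwall's lemma give, for $t\leq T$ and $u,u',\theta^*+h\in\Theta$,
\begin{equation}\label{eq:gron}
\begin{aligned}
|X_t-x_t^*|&\leq C\ve\eta, & |X_t-x_t^*-\ve x_t^{(1)}|&\leq C\ve^2\eta^2,\\
|x_t(u)-x_t(u')|&\leq C|u-u'|, & |x_t(\theta^*+h)-x_t^*-\dot x_th|&\leq C|h|^2.
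\end{aligned}
\end{equation}

\subsection{The penalized estimators}

Following \citet{DegIac}, we let $\hat\theta$ be a measurable minimizer on $\Theta_k$ of
$$Z(u)=\|X-x(u)\|+\pen(u).$$
The distance is not squared. Unless stated otherwise $k=q$, so that no sparsity is imposed. We denote by $\tilde\theta$ the minimizer for $\pen=0$, and we consider the Bridge and adaptive Lasso penalties
\begin{align}
\pen(u)&=\ve^a\sum_j|u_j|^p, &&0<p<1,\quad 0<a<1-p,\label{eq:bridge}\\
\pen(u)&=\ve^a\sum_j|u_j|/|\tilde\theta_j|^\delta, &&0<a<\delta,\label{eq:adap}
\end{align}
with the convention $0/0=0$. The contrast is not convex, but $\mathcal I$ controls it globally.

\begin{lemma}\label{le:global}
Let Assumption \ref{as1} hold and put $(Uh)_t=\int_0^tV(h,x_s^*)\de s$. Then $c\|Uh\|\leq\|\dot xh\|\leq C\|Uh\|$. Moreover, if $u,\theta^*\in\Theta_k$,
\begin{equation}\label{eq:global}
\sigma_{2k}|u-\theta^*|\leq C\|x(u)-x^*\|.
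\end{equation}
\end{lemma}
\begin{proof}
We have $(Uh)_t=\dot x_th-\int_0^tV_x(\theta^*,x^*_s)\dot x_sh\,\de s$. This Volterra operator and its inverse have norm at most $C$ on $L_2$, which is the first claim. Next,
$$(U(u-\theta^*))_t=x_t(u)-x_t^*-\int_0^t\{V(u,x_s(u))-V(u,x_s^*)\}\de s,$$
so that $\|U(u-\theta^*)\|\leq C\|x(u)-x^*\|$.
\end{proof}

\section{The information matrix}\label{sec:info}

\subsection{Auxiliary results}

Under Assumption \ref{as1} the field $\sum\theta^*_\alpha x^\alpha$ is bounded by $R$ on the complex polydisc of radius $3/4$. By Cauchy's existence theorem there is a constant $r\in(0,\min(1,T)]$ such that $x^*$ extends holomorphically to the closed $2r$-neighbourhood $\mathcal N$ of $[0,T]$ in $\mathbb C$, with values in the polydisc of radius $1/2$. By the Cauchy--Schwarz inequality, for a polynomial $P$ of any degree,
\begin{equation}\label{eq:bdd}
|P(x_t^*)|\leq C|P|,\qquad t\in\mathcal N.
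\end{equation}
We set $s(P)=\max\{|P(x_t^*)|:t\in\mathbb C,\ |t|\leq r\}$.

\begin{lemma}\label{le:anal}
Let Assumption \ref{as1} hold.

(i) If $|P|=1$ and $f(t)=\int_0^tP(x_s^*)\de s$, then $s(P)\leq C\|f\|^c$.

(ii) For each $l\geq1$ the vector $((x_t^*)^\alpha)_{|\alpha|\leq D}$ is within Euclidean distance $Ce^{-cl}$, uniformly on $[0,T]$, of a vector of polynomials in $t$ of degree less than $l$.

(iii) There is $P\in\mathcal P_D$ with $|P|=1$ and $|P(x_t^*)|+|\nabla P(x_t^*)|\leq Ce^{-cq}$ on $[0,T]$.
\end{lemma}
\begin{proof}
(i) By \eqref{eq:bdd}, $f$ and $f'$ are bounded by $C$ for $|t|\leq2r$. Cauchy's estimate, followed by the two-constants theorem in the disc $|t|<2r$ slit along $[0,r]$, gives
$$s(P)\leq C\max_{|t|\leq3r/2}|f|\leq C\max_{[0,r]}|f|^c.$$
Since $f(0)=0$ and $|f'|\leq C$, we also have $\max_{[0,r]}|f|^3\leq C\|f\|^2$.

(ii) The vector is holomorphic and has Euclidean norm at most $C$ on $\mathcal N$. Its Chebyshev coefficients on $[0,T]$ therefore decrease geometrically, and it suffices to truncate the expansion.

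(iii) Statement (ii) holds in the same way for each of the $n$ vectors $(\partial_ix^\alpha)_{|\alpha|\leq D}$ evaluated at $x_t^*$. Take $l=\lfloor(N-1)/(n+1)\rfloor$. The $n+1$ approximations have fewer than $N$ coefficient vectors in all, and we choose the coefficient vector of $P$ orthogonal to them.
\end{proof}

For a germ $\gamma(t)$ of holomorphic curve in $\mathbb C^n$ let
$$\Delta_D(\gamma)=\det\Big(\frac1{j!}\frac{\de^j}{\de t^j}\gamma(t)^\alpha\Big|_{t=0}\Big)_{0\leq j<N,\ |\alpha|\leq D},\qquad \nu=\frac{N(N-1)}2.$$
A translation acts on $\mathcal P_D$ by a unipotent matrix, and a change of time $\phi$ with $\phi(0)=0$ acts on Taylor coefficients by a triangular matrix. Hence
\begin{equation}\label{eq:inv}
\Delta_D(\gamma+{\rm const})=\Delta_D(\gamma),\qquad \Delta_D(\gamma\circ\phi)=\phi'(0)^\nu\Delta_D(\gamma).
\end{equation}
If $\gamma$ is the path of a field $f$ issued from $x_0$, we write $\Delta_D(f,x_0)$. The entries of the matrix are then $(\partial_f^{\,j}x^\alpha)(x_0)/j!$, where $\partial_f=\sum_if_i\partial_i$.

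The next lemma says that one small polynomial of degree $D$ forces $N$ small singular values in degree $2D$.

\begin{lemma}\label{le:amp}
Under Assumption \ref{as1}, every $P\in\mathcal P_D$ with $|P|=1$ satisfies
$$s(P)\geq e^{-CN}|\Delta_{2D}(x^*)|^{1/N}.$$
\end{lemma}
\begin{proof}
Let $N'=\dim\mathcal P_{2D}\leq2^nN$. Let $M$ map $E\in\mathcal P_{2D}$ to the first $N'$ Taylor coefficients of $t\mapsto E(x^*_{rt})$. By Parseval's identity and \eqref{eq:bdd}, $|ME|\leq s(E)\leq C|E|$. Also $|\det M|\geq r^{N'^2}|\Delta_{2D}(x^*)|$.

Gelfond's inequality \citep[Lemma 1.6.11]{Bombieri06} states that $|P|_\infty|Q|_\infty\leq2^{d}|PQ|_\infty$, where $|\cdot|_\infty$ is the largest modulus of a coefficient and $d$ is the sum of the partial degrees of $PQ$. For $Q\in\mathcal P_D$ it yields $|Q|\leq4^{nD}N|PQ|$, and therefore
$$|M(PQ)|\leq s(P)s(Q)\leq C4^{nD}Ns(P)\,|PQ|.$$
The products $PQ$ form a subspace of dimension $N$. By the min-max principle, $N$ singular values of $M$ are at most $C4^{nD}Ns(P)$. The others are at most $C$. Thus
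$$r^{N'^2}|\Delta_{2D}(x^*)|\leq C^{N'}\big(4^{nD}Ns(P)\big)^N,$$
and we take $N$-th roots, recalling that $D\leq N$.
\end{proof}

We now exhibit a quadratic field with a large determinant. Two published results are needed.

\smallskip
(BH) Let $m$ be even and $\vartheta=z\,\de/\de z$. The monodromy group of the equation $\vartheta^mF=z(\vartheta+1/2)^mF$ is Zariski dense in ${\rm Sp}_m(\mathbb C)$. This is the case $a_i=-1$, $b_i=1$ of \citet[Theorem 6.5]{Beukers89}. The group is primitive, and infinite modulo scalars, because the monodromy at $0$ is a single unipotent Jordan block.

\smallskip
(N) Let $y(z)=(y_1(z),\ldots,y_{n-1}(z))$ be holomorphic at $0$ and satisfy $A_0(z,y)y_i'=A_i(z,y)$, where the polynomials $A_0,\ldots,A_{n-1}$ have no common factor. Put $\mathcal D=A_0\partial_z+\sum_iA_i\partial_{y_i}$. Suppose that, for some $c_0$, every nonzero prime ideal $\mathfrak p\subset\mathbb C[z,y]$ with $\mathcal D\mathfrak p\subset\mathfrak p$ contains a polynomial $E$ with ${\rm ord}_{z=0}E(z,y(z))\leq c_0$. Then there is $C$ such that every nonzero polynomial $E$ satisfies
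$${\rm ord}_{z=0}E(z,y(z))\leq C(\deg_zE+1)(\deg_yE+1)^{n-1}.$$
See \citet{Nesterenko96} and \citet[Theorem 1.1]{Nesterenko01}.

\begin{lemma}\label{le:witness}
For every $D$ and every $x_0\in[-1/4,1/4]^n$ there is a complex field $g_D$ of degree at most two, with coefficients bounded by $C$, such that $|\Delta_D(g_D,x_0)|\geq e^{-CN^2}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a curve with integer coefficients.} Let $m$ be the even number among $n-1$ and $n$. Put $\kappa=4^m$ and
$$F(z)=\sum_{l\geq0}\binom{2l}{l}^mz^l,\qquad Y_i=\vartheta^iF\quad(0\leq i<m),\qquad w=\frac{\kappa z}{1-\kappa z}.$$
The recursion for the coefficients of $F$ reads $\vartheta^mF=\kappa z(\vartheta+1/2)^mF$. With $\Lambda(Y)=\sum_{i<m}\binom mi2^{i-m}Y_i$, we obtain $\vartheta w=w+w^2$ and
\begin{equation}\label{eq:lin}
\vartheta Y_i=Y_{i+1}\quad(i<m-1),\qquad\vartheta Y_{m-1}=w\Lambda(Y).
\end{equation}
If $n$ is odd, let $y=(Y_0,\ldots,Y_{m-1})$. If $n$ is even, let $y_i=Y_i/Y_0$ for $1\leq i<m$. In the latter case
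$$\vartheta y_i=y_{i+1}-y_1y_i\quad(i<m-1),\qquad\vartheta y_{m-1}=w\Lambda(1,y)-y_1y_{m-1}.$$
In both cases $\Gamma=(w,y)$ has $n$ components and satisfies $\vartheta\Gamma=G(\Gamma)$ for a field $G$ of degree two. Since $F(0)=1$, the components belong to $\mathbb Z[[z]]$. They are holomorphic on some disc $|z|\leq r_0<1$.

\emph{Step 2: a zero estimate.} Take any nonzero local solution $\Psi(z)v$ of the linear system \eqref{eq:lin} at a point other than $0$ and $1/\kappa$, where $\Psi$ is a fundamental matrix. Its components are algebraically independent over $\mathbb C(z)$. Indeed, a polynomial relation $E(z,\Psi(z)v)=0$ gives $E(z,\Psi(z)Bv)=0$ for every monodromy matrix $B$, by analytic continuation. By (BH) the same holds for all $B$ in a symplectic group. This group is transitive on $\mathbb C^m\setminus\{0\}$, so $E=0$.

Write the system for $y$ as in (N), with $A_0=z(1-\kappa z)$. Neither factor of $A_0$ divides all the $A_i$. Let $E_0=A_0Y_0$ if $n$ is odd, and $E_0=A_0$ if $n$ is even. Let $\mathfrak p$ be a nonzero $\mathcal D$-stable prime ideal, and suppose that its zero set contains a point where $E_0\neq0$. For $E\in\mathfrak p$ all the $\mathcal D^jE$ vanish at this point, so $E$ vanishes on the local solution through it. That solution comes from a nonzero solution of \eqref{eq:lin}. After clearing the powers of $Y_0$ when $n$ is even, we contradict the independence just proved. Hence $E_0\in\mathfrak p$ by the Nullstellensatz. Along our solution $E_0$ has order one at $z=0$, so (N) applies. Using it for $(1-\kappa z)^DP(w,y)$ we get
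\begin{equation}\label{eq:ord}
{\rm ord}_{z=0}P(\Gamma(z))\leq C(D+1)^n\leq CN
\end{equation}
for every nonzero complex polynomial $P$ of degree at most $D$.

\emph{Step 3: the determinant.} Let $H(z)=\Delta_D(\Gamma(z+\cdot))$. The operators $\frac1{j!}\frac{\de^j}{\de z^j}$ preserve $\mathbb Z[[z]]$, so $H\in\mathbb Z[[z]]$. By \eqref{eq:ord} the functions $P(\Gamma)$ form a space of dimension $N$, which has a basis with orders $o_1<\dots<o_N\leq CN$. Up to a nonzero constant, $H$ is the Wronskian of this basis. Its leading term is a nonzero multiple of $\prod_{i<j}(o_j-o_i)\,z^{o_1+\dots+o_N-\nu}$. Thus $H$ has a nonzero integer coefficient of index at most $CN^2$. By Cauchy's estimate there is $z_D$ with $|z_D|=r_0$ and $|H(z_D)|\geq r_0^{CN^2}$.

Finally let $g_D(x)=G(x-x_0+\Gamma(z_D))$. Its coefficients are bounded, and its path from $x_0$ is $x_0+\Gamma(z_De^t)-\Gamma(z_D)$. By \eqref{eq:inv}, $\Delta_D(g_D,x_0)=z_D^\nu H(z_D)$.
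\end{proof}

For a polynomial $\Phi$ in $d$ variables, let $[\Phi]$ be its maximum modulus on the unit polydisc of $\mathbb C^d$. By Cauchy's formula, $[\Phi]$ bounds every coefficient of $\Phi$, and $[\Phi]\geq[\Phi_0]$ for every homogeneous part $\Phi_0$ of $\Phi$.

\begin{lemma}\label{le:remez}
Let $d$ be fixed and let $\xi$ have a bounded density on $\mathcal K=[-2R,2R]^d$. For every real polynomial $\Phi\neq0$ of degree at most $l$, with $l\geq1$,
$$\PP\big(|\Phi(\xi)|\leq e^{-\tau l}[\Phi]\big)\leq Ce^{-\tau},\qquad\tau>0,$$
where $C$ does not depend on $\Phi$ or $l$.
\end{lemma}
\begin{proof}
The Remez inequality of \citet{Brudnyi73} states that $\sup_{\mathcal K}|\Phi|\leq(4d\,{\rm vol}\,\mathcal K/{\rm vol}\,\mathcal E)^l\sup_{\mathcal E}|\Phi|$ for measurable $\mathcal E\subset\mathcal K$. Bernstein's growth inequality, applied in each variable, gives $[\Phi]\leq(1+\sqrt2)^{dl}\sup_{\mathcal K}|\Phi|$. For the set $\mathcal E$ where $|\Phi|\leq e^{-\tau l}[\Phi]$ we obtain ${\rm vol}\,\mathcal E\leq Ce^{-\tau}$.
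\end{proof}

\subsection{The smallest eigenvalue}

\begin{theorem}\label{th:main}
Under Assumption \ref{as1} we have $\sigma\leq Ce^{-cq}$. If Assumption \ref{as2} also holds, then for all $D\geq2$ and $\tau>0$
$$\PP(\sigma\leq e^{-\tau q})\leq Ce^{-c\tau}.$$
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma \ref{le:global} to the vector $h$ of coefficients of the field $(P,0,\ldots,0)$, with $P$ from Lemma \ref{le:anal}(iii).

For the lower bound, write the true polynomial field as $f+g$, where $g$ collects the terms of degree at most two, and condition on $f$. Consider $\Phi(g)=\Delta_{2D}(f+g,x_0)$, a determinant of size $N'\leq2^nN$. Its $j$-th row has entries $((\partial_f+\partial_g)^jx^\alpha)(x_0)/j!$. These are polynomials of degree at most $j$ in the coefficients of $g$, and their parts of degree $j$ are $(\partial_g^{\,j}x^\alpha)(x_0)/j!$. Hence $\Phi$ has degree at most $N'(N'-1)/2$, and its homogeneous part of that degree is $\Phi_0(g)=\Delta_{2D}(g,x_0)$, whatever $f$ is. By homogeneity and Lemma \ref{le:witness},
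$$[\Phi]\geq[\Phi_0]\geq C^{-N'^2}|\Phi_0(g_{2D})|\geq e^{-CN^2}.$$
The coefficients of $g$ lie in $[-2R,2R]$, and their number does not depend on $D$. By Lemma \ref{le:remez}, outside an event of probability at most $Ce^{-\tau}$ we have $|\Delta_{2D}(x^*)|\geq e^{-C(1+\tau)N^2}$. Lemma \ref{le:amp} then gives
\begin{equation}\label{eq:trans}
s(P)\geq e^{-C(1+\tau)N}\qquad\text{for all }P\in\mathcal P_D\text{ with }|P|=1.
\end{equation}
If $|h|=1$, one component of the field with coefficients $h$ has norm at least $n^{-1/2}$. Lemmas \ref{le:anal}(i) and \ref{le:global} turn \eqref{eq:trans} into $\|\dot xh\|\geq e^{-C(1+\tau)N}$. The statement follows after a change of $\tau$ and of the constants.
\end{proof}

\begin{remark}
The same bounds hold for the limiting Fisher information of the likelihood, whose quadratic form is $\|V(h,x^*)\|^2$. This follows from $\|Uh\|\leq T\|V(h,x^*)\|$ and Lemma \ref{le:anal}(iii).
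\end{remark}

\begin{corollary}
Let Assumptions \ref{as1} and \ref{as2} hold. With probability at least $1-Ce^{-c\tau}$, for every nonzero $P\in\mathcal P_D$ the function $P(x^*_t)$ has at most $\tau D^n$ zeros in $[0,T]$.
\end{corollary}
\begin{proof}
Let $|P|=1$. By \eqref{eq:bdd} and Jensen's inequality in the interior of $\mathcal N$, the number of zeros is at most $C\log(C/s(P))$. Now use \eqref{eq:trans}.
\end{proof}

The order $D^n$ is optimal, since some nonzero $P$ vanishes at any $N-1$ prescribed points.

Assumption \ref{as2} makes all the quadratic terms active. The next theorem covers sparser drifts, at the price of a factor $\log q$ that cannot be removed in general. Its constants may depend on $x_0$ in (a) and on $f$ in (b).

\begin{theorem}\label{th:sparse}
Let Assumption \ref{as1} hold.

(a) Suppose that $x_0$ has no zero coordinate. Let $\rho_i$ be the coefficient of $x_i$ in the $i$-th equation, and suppose that $(\rho_1,\ldots,\rho_n)$ has a density bounded by a fixed constant, given all the other entries of $\theta^*$. Then
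$$\log(1/\sigma)\leq O_P(q\log q),\qquad\log(1/\sigma_k)\leq O_P(D+k^3\log q).$$

(b) Suppose that the true polynomial field $f$ is fixed, has rational coefficients and has no nonconstant rational first integral. If $x_0$ is random with a bounded density, then $\log(1/\sigma)\leq O_P(q\log q)$.

(c) If the true polynomial field is affine, then $\log(1/\sigma)\geq cq\log q$ for large $D$.
\end{theorem}
\begin{proof}
(a) For a set $A$ of $l$ exponents, let $\Delta_A$ be the determinant of the first $l$ Taylor coefficients of the functions $(x_t^*)^\alpha/x_0^\alpha$, $\alpha\in A$. As in the proof of Theorem \ref{th:main}, it is a polynomial in $\rho$ whose top part is the determinant for the field $(\rho_ix_i)_i$. For that field the functions are $e^{\langle\alpha,\rho\rangle t}$, so the top part is the Vandermonde determinant
$$\pm\prod_{\{\alpha,\alpha'\}\subset A}\langle\alpha-\alpha',\rho\rangle\Big/\prod_{j<l}j!.$$
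The numerator is a nonzero polynomial with integer coefficients. Hence $[\Delta_A]\geq l^{-l^2}$.

Take first $A=\{|\alpha|\leq2D\}$. Since $\prod_A|x_0^\alpha|\geq e^{-CN^2}$, Lemma \ref{le:remez} gives $|\Delta_{2D}(x^*)|\geq e^{-C(\log N+\tau)N^2}$ with probability at least $1-Ce^{-\tau}$. We conclude as in Theorem \ref{th:main}.

For the second bound we may assume $k\leq N$. There are at most $N^k$ nonempty sets $A$ of at most $k$ exponents of degree at most $D$. By Lemma \ref{le:remez}, with probability at least $1-Ce^{-\tau}$, all of them satisfy
$$|\Delta_A|\geq\exp\{-k^2(\log k+k\log N+\tau)\}.$$
For $|t|\leq r/D$ we have $|(x_t^*)^\alpha/x_0^\alpha|\leq(1+C/D)^D\leq C$. If we multiply the $j$-th row by $(r/D)^j$, the matrix therefore has entries bounded by $C$. Its smallest singular value is at least $(Ck)^{-k}(r/D)^{k^2}|\Delta_A|$. Since $|x_0^\alpha|\geq e^{-CD}$, every $P\in\mathcal P_D$ with at most $k$ terms and $|P|=1$ satisfies $s(P)\geq\exp\{-C(D+k^3\log q+k^2\tau)\}$. Lemmas \ref{le:anal}(i) and \ref{le:global} finish the proof.

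(b) The constants of the differential field $(\mathbb R(x),\partial_f)$ are the real numbers. The monomials are independent over the constants, so their Wronskian is not zero. Thus $\Phi(x_0)=\Delta_{2D}(f,x_0)$ is a nonzero polynomial of degree at most $CN^2$. Its coefficients are rational, with a common denominator at most $C^{N^2}\prod_{j<N'}j!$. Hence $[\Phi]\geq e^{-CN^2\log N}$, and we conclude as before.

(c) Now $x^*$ is entire and $|(x_t^*)^\alpha|\leq(2e^{C|t|})^D$. Choose $P\in\mathcal P_D$ with $|P|=1$ such that $P(x_t^*)$ vanishes to order $N-1$ at $t=0$. For large $D$, the Schwarz lemma on the disc of radius $N/D$ gives
$$|P(x_t^*)|\leq e^{CN}(TD/N)^{N-1},\qquad0\leq t\leq T.$$
Since $n\geq2$, we have $N/D\geq c\sqrt N$. Lemma \ref{le:global} gives the claim.
\end{proof}

\section{Asymptotic properties of the estimators}\label{sec:asym}

\subsection{Rate of convergence}

Let $P_u^{(\ve)}$ be the law of $X$ when the parameter is $u$. The usual rate $\ve$ is multiplied by a factor exponential in $q$.

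\begin{theorem}\label{th:rate}
(i) Let Assumptions \ref{as1} and \ref{as2} hold. For any nonnegative penalty with $\pen(\theta^*)\leq\ve$, and in particular for $\pen=0$,
$$\PP(|\hat\theta-\theta^*|>\ve e^{\tau q})\leq Ce^{-c\tau},\qquad\tau>0.$$

(ii) For every $\theta^*$ satisfying Assumption \ref{as1} there is $\theta'\in\Theta$ such that $|\theta'-\theta^*|\geq c\min(1,\ve e^{cq})$ and the total variation distance between $P^{(\ve)}_{\theta^*}$ and $P^{(\ve)}_{\theta'}$ is at most $1/2$. If $q\geq CL$, this distance is at most $C\ve$.
\end{theorem}
\begin{proof}
(i) From $Z(\hat\theta)\leq Z(\theta^*)$ and \eqref{eq:gron} we get $\|x(\hat\theta)-x^*\|\leq C\ve(1+\eta)$. By \eqref{eq:global}, $|\hat\theta-\theta^*|\leq C\ve(1+\eta)/\sigma$. Apply Theorem \ref{th:main} to $\sigma$ and Markov's inequality to $\eta$.

(ii) Let $h$ be the unit vector used for the upper bound in Theorem \ref{th:main}. By Lemma \ref{le:anal}(iii), Taylor's formula and \eqref{eq:gron},
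$$|V(h,X_t)|\leq Ce^{-cq}(1+\eta)+C\ve^2\eta^2.$$
For $\theta'=\theta^*+bh$, Girsanov's theorem shows that the Kullback--Leibler divergence equals
$$\frac{b^2}{2\ve^2}\,\EE\int_0^T|V(h,X_t)|^2\de t\leq Cb^2(\ve^{-2}e^{-2cq}+\ve^2).$$
Take $b=c_1\min(1,\ve e^{cq})$ with $c_1$ small, so that $\theta'\in\Theta$, and use Pinsker's inequality.
\end{proof}

\subsection{Oracle properties}

From now on $D$, $k$ and the law of $\theta^*$ may depend on $\ve$, and $\ve\to0$. Let $S$ be the support of $\theta^*$ and $\beta=\min(1,\min_{j\in S}|\theta_j^*|)$. Let $\mathcal I_S$ be the block of $\mathcal I$ indexed by $S$, and let $\zeta_S$ be the corresponding part of $\zeta=\int_0^T\dot x_t^\top x_t^{(1)}\de t$. Given $(\theta^*,x_0)$, the vector $\mathcal I_S^{-1}\zeta_S$ is centred Gaussian. It is the first order term of the minimum distance estimator that knows $S$.

\begin{theorem}[Oracle properties]\label{th:oracle}
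Let Assumption \ref{as1} hold, let $\log(1/\beta)=o_P(L)$, and suppose that one of the following conditions is satisfied:
\begin{itemize}
\item[(A)] Assumption \ref{as2} holds, $k=q$ and $q=o(L)$;
\item[(B)] the hypotheses of Theorem \ref{th:sparse}(a) or (b) hold, $k=q$ and $q\log q=o(L)$;
\item[(C)] the hypotheses of Theorem \ref{th:sparse}(a) hold, $|\theta^*|_0\leq k$ and $D+k^3\log q=o(L)$.
\end{itemize}
Then, for each of the penalties \eqref{eq:bridge} and \eqref{eq:adap}, the minimizer $\hat\theta$ on $\Theta_k$ satisfies:

(i) the support of $\hat\theta$ is $S$ with probability tending to one;

(ii) $|\ve^{-1}(\hat\theta_S-\theta_S^*)-\mathcal I_S^{-1}\zeta_S|\to0$ in probability.
\end{theorem}
\begin{proof}
We write $\xi\preceq\ve^b$ if $\ve^{-b'}\xi\to0$ in probability for every $b'<b$. By Theorems \ref{th:main} and \ref{th:sparse}, in all three cases each of $q$, $\eta$, $1/\beta$ and $1/\sigma_{2k}$ is $\preceq1$. The statements below hold with probability tending to one.

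(i) By \eqref{eq:gron} and \eqref{eq:global}, $|\tilde\theta-\theta^*|\preceq\ve$. Hence, in \eqref{eq:adap}, the largest weight $\ve^a|\tilde\theta_j|^{-\delta}$ on $S$ is $\preceq\ve^a$. The smallest weight outside $S$ tends to infinity, because $a<\delta$. For \eqref{eq:bridge}, note that $|\theta_j^*|^p-|u_j|^p\leq\beta^{p-1}|u_j-\theta_j^*|$ for $j\in S$. In both cases there is therefore $\ell\preceq\ve^a$ with two properties. First, $\pen(\theta^*)-\pen(u)\leq\ell|u-\theta^*|$ for all $u$. Second, $\pen$ is $\ell$-Lipschitz on the vectors supported by $S$ within distance $\beta/2$ of $\theta^*$.

The inequality $Z(\hat\theta)\leq Z(\theta^*)$ and \eqref{eq:global} give
$$c\,\sigma_{2k}|\hat\theta-\theta^*|\leq\|x(\hat\theta)-x^*\|\leq C\ve\eta+\ell|\hat\theta-\theta^*|.$$
Since $\ell/\sigma_{2k}\to0$, we get $|\hat\theta-\theta^*|\preceq\ve$. In particular $\hat\theta_j\neq0$ for all $j\in S$.

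Suppose that $\hat\theta_j\neq0$ for some $j\notin S$. Setting this entry to zero keeps the vector in $\Theta_k$ and, by \eqref{eq:gron}, increases the distance by at most $C|\hat\theta_j|$. So the penalty of this entry is at most $C|\hat\theta_j|$. For \eqref{eq:adap} this contradicts the divergence of the weights. For \eqref{eq:bridge} it gives $\ve^a\leq C|\hat\theta-\theta^*|^{1-p}\preceq\ve^{1-p}$, which contradicts $a<1-p$.

(ii) Let $\hat v=(\hat\theta-\theta^*)/\ve$, and let $v$ be $\mathcal I_S^{-1}\zeta_S$ completed by zeros. Then $\dot xv$ is the orthogonal projection of $x^{(1)}$ on the span of the columns of $\dot x$ indexed by $S$. Thus $|v|\leq\|x^{(1)}\|/\sigma_{2k}\preceq1$ and $\theta^*+\ve v\in\Theta_k$. Divide the inequality $Z(\hat\theta)\leq Z(\theta^*+\ve v)$ by $\ve$. By \eqref{eq:gron} and (i),
$$\|x^{(1)}-\dot x\hat v\|\leq\|x^{(1)}-\dot xv\|+\omega,$$
where $\omega=C\ve(\eta^2+|\hat v|^2+|v|^2)+\ell|\hat v-v|\preceq\ve^{\min(1,a)}$. By Pythagoras' theorem,
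$$\sigma_{2k}^2|\hat v-v|^2\leq\|\dot x(\hat v-v)\|^2\leq2\omega\|x^{(1)}\|+\omega^2,$$
and (ii) follows.
\end{proof}

\begin{remark}
Case (C) shows what a known bound on the sparsity buys. For bounded $k$, the admissible degree grows from $o(L^{1/n})$ to $o(L)$. This order cannot be improved, because a term of degree $d$ with unit coefficient changes the drift by at most $2^{-d}$, and so changes the law by a Kullback--Leibler divergence of at most $T4^{-d}\ve^{-2}$.
\end{remark}

\section{The limit of model selection}\label{sec:limit}

Theorem \ref{th:rate}(ii) concerns a least favourable alternative. We now show that selection also fails for typical drifts, in an ensemble to which Theorem \ref{th:oracle} applies.

Let $D\to\infty$ and $J=\{j:d_j>D/2\}$, so that $|J|/q\to1-2^{-n}$. Let $g$ be the coefficient vector of a random field of degree at most two. We assume that it has a fixed bounded density, and that $|g|_*\leq R/2$ and $x_t(g)\in[-1/5,1/5]^n$ on $[0,T]$ almost surely. Define
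\begin{equation}\label{eq:ens}
\theta_j^*=g_j\quad(j\notin J),\qquad\theta_j^*=b_j\gamma_j\quad(j\in J).
\end{equation}
Here the $\gamma_j$ are standard Gaussian, the $b_j$ are Bernoulli with parameter $\varpi=\varpi_\ve\in(0,1)$, and all these variables and $g$ are independent.

\begin{theorem}\label{th:limit}
Let $\theta^*$ be given by \eqref{eq:ens}.

(i) If $q/L\to0$, the estimators with penalties \eqref{eq:bridge} and \eqref{eq:adap} find the support of $\theta^*$ with probability tending to one.

(ii) If $\varpi q/L\to\infty$, every selection rule $\hat S$ based on $\{X_t,0\leq t\leq T\}$ satisfies
$$\frac1{|J|}\sum_{j\in J}\big|\PP(j\in\hat S\mid b_j=1)-\PP(j\in\hat S\mid b_j=0)\big|\to0.$$
\end{theorem}
\begin{proof}
Let $\mathcal A$ be the event $\sum_{j\in J}|\gamma_j|(3/4)^{d_j}\leq c$. Its probability tends to one by Markov's inequality, and it is independent of $g$ and $b$. If $c$ is small, \eqref{eq:gron} shows that the conditions of Assumption \ref{as1} hold on $\mathcal A$.

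(i) Given $\mathcal A$, Assumptions \ref{as1} and \ref{as2} hold. Moreover $\beta\geq q^{-2}$ with probability tending to one. Apply case (A) of Theorem \ref{th:oracle}.

(ii) Condition on $g$ and $b$, and let $B=\{j\in J:b_j=1\}$. Let $A:\mathbb R^B\to L_2$ be the operator $Ah=V(h,X_\cdot)$, which is a function of the observed path. By Girsanov's theorem the log-likelihood of $\gamma_B$ is quadratic, with Hessian $-\ve^{-2}A^*A$. So the posterior law of $\gamma_B$ is Gaussian with covariance $(I+\ve^{-2}A^*A)^{-1}$. Let $\mu_j$ and $v_j\leq1$ be the posterior mean and variance of $\gamma_j$. If $e_1\geq e_2\geq\dots$ are the eigenvalues of $A^*A$, then
$$\sum_{j\in B}(1-v_j)=\sum_i\frac{e_i}{\ve^2+e_i}.$$

The map $x\mapsto(\chi(x)x^\alpha)_{|\alpha|\leq D}$ is Lipschitz with constant $C$. On $\mathcal A$, Lemma \ref{le:anal}(ii) and \eqref{eq:gron} therefore show that $A$ is within Hilbert--Schmidt distance $C(e^{-cl}+\ve\eta)$ of an operator of rank at most $nl$. For $l=\lceil CL\rceil$ this gives $\sum_{i>nl}e_i\leq C\ve^2(1+\eta^2)$, and the last display is at most $C(1+L+\eta^2)$. Outside $\mathcal A$ it is at most $|B|$. Consequently
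\begin{equation}\label{eq:lev}
\EE\sum_{j\in B}(1-v_j)\leq C(1+L)+\varpi|J|\,\PP(\mathcal A^c)=o(\varpi|J|).
\end{equation}

Fix $j\in B$, and compare the law of $X$ given $(g,b)$ with the law obtained by switching $b_j$ to zero. By Bayes' formula, the density of the second law with respect to the first is the posterior density of $\gamma_j$ at zero divided by its prior density at zero \citep{Dickey71}. It equals
$$\mathcal R_j=v_j^{-1/2}\exp\{-\mu_j^2/(2v_j)\}.$$
Treating the cases $v_j\geq1/2$ and $v_j<1/2$ separately, we see that $(1-\mathcal R_j)_+\leq\mu_j^2+2(1-v_j)$. Also $\EE(\mu_j^2+v_j\mid g,b)=\EE\gamma_j^2=1$. The total variation distance between the two laws is thus
$$\EE\big((1-\mathcal R_j)_+\mid g,b\big)\leq3\,\EE(1-v_j\mid g,b).$$
We average over $g$ and the other indicators, and then over $j$. The expression in (ii) is at most
$$\frac3{|J|}\sum_{j\in J}\EE(1-v_j\mid b_j=1)=\frac3{\varpi|J|}\,\EE\sum_{j\in B}(1-v_j),$$
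which tends to zero by \eqref{eq:lev}.
\end{proof}

For $\varpi=1/2$ the two parts of Theorem \ref{th:limit} match. Below the order $q=\log(1/\ve)$ every term is classified correctly, and above it every rule misclassifies on average half of the terms in $J$. The cause is collinearity. Indeed, if $x_0$ has no zero coordinate, each monomial has size $\ve^{o(1)}$ at $x_0$ as long as $q=o(L^n)$, which is far above the noise.

\begin{remark}
We have determined the order of the threshold and not its constant. We also leave open the case of a library much longer than $L$ in which the number of active terms lies between the ranges of Theorem \ref{th:oracle}(C) and Theorem \ref{th:limit}(ii), that is, roughly between $L^{1/3}$ and $L$.
\end{remark}

\end{document}
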